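# Best Representatives and Value Equivalence in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A homomorphism of Markov Decision Processes (MDPs) preserves optimal values, and an optimal policy of its image lifts to an optimal policy of the original MDP. The usual proofs of this theorem of Ravindran and Barto rest on the theory of the Bellman optimality equation. We give a short proof from the definitions that needs none of that theory. Given any policy, we select the state of each block where its value is highest and copy its behaviour there to the whole block. One linear identity shows that no state loses value, and both assertions follow.

## 1 Introduction

An MDP often contains many states that pose the same decision problem. Model minimization [2] merges such states so that a smaller model can be solved instead. Ravindran and Barto [12] introduced MDP homomorphisms to allow actions to be renamed as states are merged, which is what symmetries require. Their main result says that nothing is lost in the reduction: optimal values are preserved (their Theorem 1), and optimal policies can be lifted (their Theorem 2).

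A gridworld that is symmetric about a diagonal illustrates our proof. Take any policy, which need not be symmetric or good. For each pair of mirror-image cells, keep the policy at the cell where its value is higher, and make the other cell imitate it with reflected actions. The new policy is symmetric, and we claim that it is nowhere worse.

To see why, consider the largest loss of value. Mirror-image cells now have equal values, so the largest loss occurs at a cell whose behaviour was kept. The first step from that cell has not changed, so its loss is a discounted average of the losses at the next cells. A positive maximum cannot be such an average. The same reasoning works for every homomorphism.

Section 2 fixes notation and Section 3 reviews the earlier proofs. In Section 4 we prove both theorems under their original hypotheses, without using any cited result. Section 5 works out an example, and Section 6 compares the proof with the simplest earlier one.

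## 2 Basics and Notation

### 2.1 Markov Decision Processes

As in [12], an *MDP* $\mathcal M=\langle S,A,\Psi,P,R\rangle$ has finite sets $S$ of states and $A$ of actions. The admissible pairs form a set $\Psi\subseteq S\times A$, and each $A_s=\{a\mid (s,a)\in\Psi\}$ is non-empty. Action $a$ in state $s$ earns expected reward $R(s,a)$ and leads to state $t$ with probability $P(s,a,t)$. We fix a discount factor $0\le\gamma<1$.

A *policy* $\pi$ assigns to each state $s$ a probability distribution $\pi(s,\cdot)$ on $A_s$. We write $V^\pi(s)$ for its expected discounted sum of rewards from $s$, and $Q^\pi(s,a)$ for the same quantity when the first action is $a$. Conditioning on the first action and on the first transition gives

$$
V^\pi(s)=\sum_{a\in A_s}\pi(s,a)\,Q^\pi(s,a),\qquad
Q^\pi(s,a)=R(s,a)+\gamma\sum_{t\in S}P(s,a,t)\,V^\pi(t). \tag{1}
$$

The *optimal value functions* are the pointwise suprema $V^\star=\sup_\pi V^\pi$ and $Q^\star=\sup_\pi Q^\pi$. A policy $\pi$ is *optimal* if $V^\pi=V^\star$. In that case $Q^\pi=Q^\star$ by (1), so these are the value functions of an optimal policy, as in [12].

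### 2.2 Maps and blocks

The *blocks* of a surjection $f:S\to S'$ are the sets $f^{-1}(u)$ for $u\in S'$. They are non-empty and partition $S$. Inequalities between functions are pointwise, and an *average* is a convex combination.

## 3 Related Work

Ravindran and Barto [12], following Givan et al. [4], show by induction that value iteration produces matching functions in an MDP and its image, and then pass to the limit. They lift optimal policies by characterizing them as the greedy policies. Panangaden et al. [10] carry the induction over to continuous spaces.

The simplest earlier proof that we know replaces the induction by a fixed-point argument. One checks that the optimal value function of the image, pulled back to the original MDP, solves the Bellman optimality equation there, and then appeals to uniqueness. See Jiang [5] and Zhang [14] for this method applied to state abstractions. Majeed [7, Theorem 8.9] uses a variant that compares the two optimality equations directly. A different approach works with occupancy measures, as Liu and Li [6] do for a related class of transformations. It relies on the correspondence between policies and solutions of the flow equations [11, Section 6.9].

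Several parts of our argument have precedents. That lifting preserves the value of every policy is a theorem of Rezaei-Shoshtari et al. [13], which we reprove along the way. The closest construction to ours is that of Majeed and Hutter [8]. They copy a policy from an *arbitrary* representative of each block and bound the resulting error. Choosing an extremal representative is a familiar way to remove memory from strategies in games (e. g., refs. [3, 9]), and the principle that a policy can discard irrelevant information without loss goes back at least to Blackwell [1]. The last step of our lemma is the standard maximum principle for discounted Markov chains.

Our contribution is to copy from the representative of *highest value under the given policy*. This yields domination with no error term, and so makes the optimality equation unnecessary. We have not seen the theorem proved in this way before.

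## 4 Homomorphisms and value equivalence

**Definition:** An *MDP homomorphism* from $\mathcal M$ to $\mathcal M'=\langle S',A',\Psi',P',R'\rangle$ is a map $h(s,a)=(f(s),g_s(a))$, where $f:S\to S'$ and all $g_s:A_s\to A'_{f(s)}$ are surjections, such that for all $(s,a)\in\Psi$ and $u\in S'$,

$$
R'(h(s,a))=R(s,a),\qquad P'(h(s,a),u)=\sum_{t\in f^{-1}(u)}P(s,a,t). \tag{2}
$$

*Note:* In [12] the sum runs over a block of a partition $B_h|S$, which identifies $s$ and $t$ when $h(\{s\}\times A_s)=h(\{t\}\times A_t)$. Since $h(\{s\}\times A_s)=\{f(s)\}\times A'_{f(s)}$, these are the blocks of $f$, and the two definitions coincide.

Fix such an $h$. Throughout, $\pi$ denotes a policy in $\mathcal M$ and $\rho$ a policy in $\mathcal M'$.

**Definition:** The policies $\pi$ and $\rho$ *agree at* $s\in S$ if

$$
\rho(f(s),b)=\sum_{a\in g_s^{-1}(b)}\pi(s,a)\quad\text{for all } b\in A'_{f(s)}. \tag{3}
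$$

If they agree at every state, $\pi$ is a *lift* of $\rho$.

Every $\rho$ has a lift: divide $\rho(f(s),b)$ equally among the actions in the non-empty set $g_s^{-1}(b)$. This is the lifted policy of [12].

**Lemma:** Let $D(s)=V^\pi(s)-V^\rho(f(s))$. If $\pi$ and $\rho$ agree at a state where $D$ is largest, then $D\le0$. If they agree at a state where $D$ is smallest, then $D\ge0$.

**Proof:** By (1) and (2), for all $(s,a)\in\Psi$,

$$
Q^\pi(s,a)-Q^\rho(h(s,a))=\gamma\sum_{t\in S}P(s,a,t)\,D(t). \tag{4}
$$

Suppose the policies agree at $s$, and average (4) with weights $\pi(s,a)$. By (3) and (1) the left side becomes $D(s)$, so $D(s)$ is $\gamma$ times an average of values of $D$. In the first case this gives $\max D\le\gamma\max D$, and in the second $\min D\ge\gamma\min D$. Both claims follow since $\gamma<1$. □

**Theorem 1:** (*Optimal value equivalence*) For all $(s,a)\in\Psi$,

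$$
Q^\star(s,a)=Q^\star(f(s),g_s(a))\qquad\text{and}\qquad V^\star(s)=V^\star(f(s)),
$$

where the right sides are computed in $\mathcal M'$.

**Proof:** Given $\rho$, let $\pi$ be any lift of it. Both parts of the lemma apply, so $D=0$. With (4) this gives

$$
V^\pi=V^\rho\circ f,\qquad Q^\pi=Q^\rho\circ h. \tag{5}
$$

Given $\pi$ instead, select in each block one state where $V^\pi$ is largest, and define $\rho$ by (3) at the selected states. Since $V^\rho\circ f$ is constant on each block, $D$ attains its maximum at a selected state. So $D\le0$ by the lemma, and with (4) this gives

$$
V^\pi\le V^\rho\circ f,\qquad Q^\pi\le Q^\rho\circ h. \tag{6}
$$

Thus every policy of $\mathcal M'$ is matched by one of $\mathcal M$, and every policy of $\mathcal M$ is matched or exceeded by one of $\mathcal M'$. The suprema are therefore equal. □

**Corollary:** State-action pairs with the same image under $h$ have the same optimal value, and so do states with the same image under $f$. □

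**Theorem 2:** Every lift of an optimal policy for $\mathcal M'$ is an optimal policy for $\mathcal M$.

**Proof:** If $\pi$ is a lift of an optimal $\rho$, then (5) and Theorem 1 give $V^\pi(s)=V^\rho(f(s))=V^\star(f(s))=V^\star(s)$ for every $s$. □

## 5 An Example

This example shows why the choice of representative matters. Let $\mathcal M$ have states $s_1,s_2$ and actions $a_1,a_2$, with $\gamma=1/2$. Every action moves to the other state. The rewards are $R(s_1,a_1)=R(s_2,a_2)=1$ and $R(s_1,a_2)=R(s_2,a_1)=0$.

Exchanging the two states and the two actions is a symmetry. The corresponding image has one state and two actions, with rewards $1$ and $0$.

Let $\pi$ always choose $a_1$, so that $V^\pi(s_1)=4/3$ and $V^\pi(s_2)=2/3$. There are three natural ways to turn $\pi$ into a policy $\rho$ of the image:

| Construction of $\rho$ | $V^\rho$ | $D(s_1)$ | $D(s_2)$ |
|---|---|---|---|
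| Copy from the better state $s_1$ | $2$ | $-2/3$ | $-4/3$ |
| Copy from $s_2$ | $0$ | $4/3$ | $2/3$ |
| Average the two equally | $1$ | $1/3$ | $-1/3$ |

Only the first gives $D\le0$. In that row $D$ is largest at the selected state, where $D(s_1)=\gamma D(s_2)$, as in the proof of the lemma. So neither an arbitrary representative nor averaging over the symmetry group would prove (6).

## 6 Discussion

The fixed-point proof described in Section 3 is brief because it imports three results of dynamic programming [11, Chapter 6]:

1. The best value achievable by a policy satisfies the nonlinear Bellman optimality equation.
2. That equation has only one solution, because its operator is a contraction.
3. A policy is optimal exactly when it is greedy with respect to that solution.

The first two give Theorem 1. Theorem 2 then needs either the third or a separate proof of (5).

Our proof uses none of the three, and it does not assume that an optimal policy exists. Its only computation is the linear identity (4), which one would use to prove (5) in any case. The selection of best representatives lets the same computation prove (6). Those few lines replace the optimality equation, its derivation, its uniqueness theorem and the check that it commutes with $h$.

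The simplification is thus in the complete argument from the definitions. If the three results above are granted for free, what remains of the fixed-point proof is also only a few lines, and we do not claim to shorten that remainder.

The proof also gives information about policies that are not optimal. By (5) and (6), any policy can be replaced by a lifted policy that is at least as good in every state. The replacement requires one policy evaluation and no solution of either MDP. If the original policy is deterministic then so is $\rho$, and a deterministic lift is obtained by choosing one preimage of its action at each state.
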